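\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\DeclareMathOperator{\card}{card}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the replica-mean-field limit for continuous-time fragmentation-interaction-aggregation processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

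\begin{document}
\maketitle

\begin{abstract}
In a replica-mean-field network, $M$ copies of a finite network send their interactions to randomly chosen copies. For continuous-time fragmentation-interaction-aggregation processes, a theorem of Davydov states that on some time interval the inputs become Poisson and the replicas become independent as $M\to\infty$, with total variation error $O(M^{-1/2})$ for the input and the state of a node at a fixed time. We give a short proof, based on one comparison inequality for a single node and Gr\"onwall's lemma. As in the original setting, the weights are bounded, the aggregation function is Lipschitz, and the initial states are i.i.d.\ across replicas. The autonomous dynamics are assumed well posed and unable to raise the state above a fixed level. The proof needs only second moments of the initial states, and it gives the same rate for whole trajectories on every bounded time interval.
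\end{abstract}

\section{Introduction}

\subsection*{Motivation}

Networks of neurons or queues are often described by point processes whose intensities jump when a neighboring node emits. The resulting dependence between nodes usually rules out explicit computation. The Poisson Hypothesis removes this dependence by feeding each node with independent Poisson streams that have the mean rates of its neighbors. The replica-mean-field (RMF) construction provides a finite system for which this approximation can be justified: one takes $M$ copies of the network and delivers each interaction to a randomly chosen copy.

Baccelli and Taillefumier \cite{BT} used this construction to study neural networks. Convergence as $M\to\infty$ was proved in discrete time in \cite{BDT}, and for the excitatory Galves--L\"ocherbach model in continuous time in \cite{D1}. Davydov \cite{D2} then introduced continuous-time fragmentation-interaction-aggregation processes (cFIAPs) and gave a quantitative limit theorem for them, \cite[Theorem 1.10]{D2}. Its proof combines a conditional independence property of the routing variables, polynomial and exponential moment bounds, a Chen--Stein estimate, and a triangular law of large numbers that is carried along a fixed point iteration on laws of trajectories. The later work \cite{AD} follows the same scheme, and we know of no other proof.

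We prove the theorem by a direct coupling, using no lemma from these papers. There are two observations. First, the system can be built from Poisson clocks attached to the \emph{receivers} of a given type. Each receiver is then coupled with a copy of the limit process, and these copies are exactly independent. Second, a mismatch between the inputs of a node and of its copy costs, in expectation, at most an unbounded random weight. These weights are i.i.d., while the rate of mismatches is nearly the same in all replicas. Averaging over replicas therefore replaces the weight by its mean and leaves a linear Gr\"onwall inequality.

The tools are classical. Coupling with independent copies of the limit is the method of Sznitman \cite{Szn}. Counting Poisson points between two intensity curves is used by Br\'emaud and Massouli\'e \cite{BM} and, for mean-field Hawkes processes, by Delattre, Fournier and Hoffmann \cite{DFH}. For Poisson approximation in total variation through compensators, see Brown \cite{Brown}. Propagation of chaos in total variation for other jump systems was obtained through interaction graphs by Graham and M\'el\'eard \cite{GM}, and through coupling by Barbour and Luczak \cite{BL} and Monmarch\'e \cite{Mon}. Our last step is close to \cite{BL}, where transition rates are matched with the help of a separately proved law of large numbers. Here that law of large numbers comes from the same coupling.

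The remainder of this section defines the model and states the theorem. Section~\ref{sec_proof} contains the proof.

\subsection*{Continuous-time fragmentation-interaction-aggregation processes}

Fix $K\geq2$; the indices $i,j\in\{1,\ldots,K\}$ are called \emph{types}. The parameters are Borel functions $h_{j\to i}:\R_+\to[-H,H]$ for $j\ne i$, Borel functions $g_i,\sigma_i:\R_+\times\R\to\R$, and an $L$-Lipschitz function $f:\R\to\R_+$ with $f(0)=0$. We take $H,L>0$ and set $c=LH$. Integrals $\int_0^t$ are over $(0,t]$.

A \emph{node of type $i$} with initial state $Z$, arrival processes $(R_j)_{j\neq i}$ and departure process $N$ has the aggregated input and the c\`adl\`ag state
\begin{equation}\label{eq_node}
\begin{split}
A(t)&=\sum_{j\neq i}\int_0^t h_{j\to i}(s)R_j(\diff s),\\
\lambda(t)&=Z+f(A(t))+\int_0^t\big(g_i(s,\lambda(s-))-\lambda(s-)\big)N(\diff s)\\
&\qquad+\int_0^t\big(\sigma_i(s,\lambda(s))-\lambda(s)\big)\diff s.
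\end{split}
\end{equation}
Departures will have stochastic intensity $\lambda(t-)^+$. In \cite{D2} the state is itself an intensity, so the positive part changes nothing there. It spares us from assuming that \eqref{eq_node} preserves nonnegativity.

\begin{definition}\label{def_RMF}
Let $M\geq2$. The \emph{$M$-replica system} has one node $(m,i)$ of type $i$ for each $m\leq M$ and $i\leq K$, with initial state $Z_{m,i}$, input $A^M_{m,i}$ and state $\lambda^M_{m,i}$. Node $(n,j)$ has departures with intensity $\lambda^M_{n,j}(t-)^+$ with respect to the history of the system, and no two departures are simultaneous. At each departure from $(n,j)$, indices $(v_i)_{i\neq j}$ are drawn uniformly from $\{1,\ldots,M\}\setminus\{n\}$, independently of each other and of the past. Each node $(v_i,i)$, $i\neq j$, then receives an arrival from type $j$.
\end{definition}

\begin{definition}\label{def_PH}
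The \emph{cFIAP under the Poisson Hypothesis} has one node of each type $i$, with initial state $Z_i$, arrival processes $(\widehat N_{j\to i})_{j\neq i}$, departure process $\tilde N_i$, input $\tilde A_i$ and state $\tilde\lambda_i$. These point processes have no common points. With respect to the history of the system, $\tilde N_i$ has intensity $\tilde\lambda_i(t-)^+$, and the $\widehat N_{j\to i}$ are independent Poisson processes with locally integrable intensities
\begin{equation}\label{eq_consistency}
b_j(t)=\E[\tilde\lambda_j(t)^+].
\end{equation}
\end{definition}

Since $\sigma_i$ is only measurable, the motion between jumps has to be specified for these definitions to make sense. In \cite{D2} the equations are taken to be well posed, and we do the same, in the following form. For each $(s,x)$ a solution of
\[
y(t)=x+\int_s^t\big(\sigma_i(u,y(u))-y(u)\big)\diff u,\qquad t\geq s,
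\]
is given, measurably in $(s,x,t)$. In both systems, nodes of type $i$ follow these solutions from time $0$ and after each of their arrivals and departures. If the solutions are unique, there is nothing to choose.

\begin{assumption}\label{ass_growth}
There is $r\geq0$ such that $g_i(s,x)\leq x\vee r$ and $\sigma_i(s,x)\leq x\vee r$ for all $i,s,x$.
\end{assumption}

\begin{assumption}\label{ass_init}
The variables $Z_1,\ldots,Z_K$ are independent, nonnegative and square integrable. For each $i$, the variables $(Z_{m,i})_{m\geq1}$ are i.i.d.\ with the law of $Z_i$.
\end{assumption}

The corresponding conditions in \cite{D2} are $g_i(s,x)\leq x$, $\sigma_i(s,x)\leq x$ and a finite exponential moment, all of which are stronger. The initial condition is written there as $\lambda^M_{m,i}(0)=Z_i$ on a product space, and we read it as prescribing independent copies. This reading is forced by the theorem: at time $0$, statements 1 and 4 below are exactly the independence required in Assumption~\ref{ass_init}.

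\subsection*{Examples}

The following examples are taken from \cite{D2}. In both, the equation between jumps is linear.

\begin{example}
Galves--L\"ocherbach networks have constant weights $h_{j\to i}$, reset values $g_i\equiv r_i>0$ and base rates $\sigma_i\equiv\beta_i>0$. Assumption~\ref{ass_growth} holds with $r=\max_i(r_i\vee\beta_i)$.
\end{example}

\begin{example}
A cycle of queues has integer states, $f(x)=|x|$, $h_{j\to i}=\one_{\{j\equiv i+1 \bmod K\}}$, $g_i(s,x)=x-1$ and $\sigma_i(s,x)=x$. Assumption~\ref{ass_growth} holds with $r=0$.
\end{example}

\subsection*{The main result}

We write $\Law(X)$ for the law of $X$ and $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. The distance between two random variables means the distance between their laws.

\begin{theorem}\label{th_main}
In the setting above, suppose that Assumptions~\ref{ass_growth} and~\ref{ass_init} hold. Then the systems of Definitions~\ref{def_RMF} and~\ref{def_PH} exist for all times and are unique in law. For every $T>0$ there is a constant $C$, depending only on $T,K,c,r$ and $\max_i\E[Z_i^2]$, such that:
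\begin{enumerate}
\item the $K$ pairs of processes $(\tilde A_i,\tilde\lambda_i)$ are independent;
\item $d_{TV}(A^M_{m,i}(t),\tilde A_i(t))\leq C/\sqrt M$ for all $M\geq 2$, all $(m,i)$ and all $t\leq T$;
\item $d_{TV}(\lambda^M_{m,i}(t),\tilde\lambda_i(t))\leq C/\sqrt M$ for all $M\geq2$, all $(m,i)$ and all $t\leq T$;
\item for each $i$ and each finite $\mathcal N\subset\N^*$, the families $(A^M_{m,i})_{m\in\mathcal N}$ and $(\lambda^M_{m,i})_{m\in\mathcal N}$ converge weakly as $M\to\infty$, in $D([0,T])^{\card(\mathcal N)}$ with the product Skorokhod topology, to independent copies of $\tilde A_i$ and of $\tilde\lambda_i$ respectively.
\end{enumerate}
More precisely, for each $i$ and each $\mathcal N\subset\{1,\ldots,M\}$, the laws of the trajectories on $[0,T]$ satisfy
\begin{equation}\label{eq_path}
d_{TV}\Big(\Law\big((A^M_{m,i},\lambda^M_{m,i})_{m\in\mathcal N}\big),\ \Law(\tilde A_i,\tilde\lambda_i)^{\otimes\mathcal N}\Big)\leq\frac{C\card(\mathcal N)}{\sqrt M}.
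\end{equation}
\end{theorem}

Statements 1--4 are those of \cite[Theorem 1.10]{D2}, where they are asserted for some $T$.

\section{Proof of the theorem}\label{sec_proof}

We fix $T$ and drop the superscript $M$. The letter $C$ denotes constants that may change from line to line and depend only on the quantities listed in the theorem. For $x\in\R^K$ we put $|x|=\sum_j|x_j|$, and $\|\cdot\|_2$ is the norm of $L^2(\P)$.

We use two standard facts about point processes. A \emph{clock} is a Poisson measure $\Pi$ of unit intensity on $(0,\infty)^2$, adapted to a filtration $(\F_t)$, whose points after time $t$ are independent of $\F_t$.

\begin{itemize}
\item \emph{Poisson embedding} \cite{BM,Bre}. If $a\geq0$ is predictable, the times $s$ of the points $(s,u)$ of $\Pi$ with $u\leq a(s)$ form a point process $\Pi[a]$ with intensity $a$. The points between two such curves $a$ and $a'$ have intensity $|a-a'|$. A point process $N$ with intensity $a$ satisfies the compensation formula $\E\int\phi(s)N(\diff s)=\E\int\phi(s)a(s)\diff s$ for all predictable $\phi\geq0$.
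\item \emph{Intensities determine the law} \cite[Section 3]{Jac}. Consider finitely many point processes without common points, whose intensities are given predictable functions of an initial variable and of their joint past. Up to explosion, their joint law with the initial variable is determined by these functions and by the law of that variable.
\end{itemize}

The $M$-replica system is of this kind. Writing $(n,j,v)$ for a departure from $(n,j)$ with routing vector $v$, Definition~\ref{def_RMF} says that
\begin{equation}\label{eq_rates}
\text{the event $(n,j,v)$ has intensity }\ \frac{\lambda_{n,j}(t-)^+}{(M-1)^{K-1}}.
\end{equation}
Up to explosion, it can thus be constructed one event at a time and is unique in law. For $i\neq j$, the arrivals to $(m,i)$ from type $j$ have intensity
\begin{equation}\label{eq_a}
a_{m,j}(t)=\frac1{M-1}\sum_{n\neq m}\lambda_{n,j}(t-)^+.
\end{equation}
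We write $a_m=(a_{m,1},\ldots,a_{m,K})$.

\subsection*{Properties of the replica-mean-field process}

Consider any node, and let $R(t)$ be its total number of arrivals in $(0,t]$. An arrival changes $\lambda$ by at most $c$. By Assumption~\ref{ass_growth}, a departure does not increase $\lambda\vee r$. Neither does the motion between jumps, along which $\lambda'\leq0$ almost everywhere on $\{\lambda>r\}$. Hence
\begin{equation}\label{eq_growth}
\lambda(t)^+\leq (Z\vee r)+cR(t).
\end{equation}
This is the only estimate on $f,g,h,\sigma$ that we use.

\begin{lemma}\label{lem_moment}
The $M$-replica system does not explode, and $\|\lambda_{m,i}(t)^+\|_2\leq C$ for all $(m,i)$ and $t\leq T$.
\end{lemma}

\begin{proof}
Let $R_{m,i}(t)$ count the arrivals to $(m,i)$, and set $Y_{m,i}(t)=(Z_{m,i}\vee r)+c+cR_{m,i}(t)$. Then $\lambda_{m,i}(t)^+\leq Y_{m,i}(t)$, and an arrival increases $Y_{m,i}^2$ by $2cY_{m,i}+c^2\leq3cY_{m,i}$. Let $\tau_k$ be the time of the $k$th departure in the system. The function $y_k(t)=\max_{m,i}\E[Y_{m,i}(t\wedge\tau_k)^2]$ is bounded, since $R_{m,i}(t\wedge\tau_k)\leq k$. Compensation, \eqref{eq_a} and the Cauchy--Schwarz inequality give
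\[
y_k(t)\leq C+3c\max_{m,i}\sum_{j\neq i}\int_0^t\E\big[\one_{\{s\leq\tau_k\}}Y_{m,i}(s-)a_{m,j}(s)\big]\diff s
\leq C+3cK\int_0^ty_k(s)\diff s.
\]
By Gr\"onwall's lemma, $y_k(T)\leq C$ for all $k$. On $\{\tau_k\leq T\}$ we have $\sum_{m,i}Y_{m,i}(T\wedge\tau_k)\geq ck$, so $\P(\tau_k\leq T)\to0$ as $k\to\infty$. The moment bound follows by monotone convergence.
\end{proof}

\subsection*{Poisson approximation bound for a single node}

Fix a type $i$, an $\F_0$-measurable variable $Z$ with the law of $Z_i$, and independent clocks $\Pi_1,\ldots,\Pi_K$. Let $a$ be a predictable $\R_+^K$-valued process with $\E\int_0^T|a(s)|\diff s<\infty$. We denote by $(A_i^a,\lambda_i^a)$ the solution of \eqref{eq_node} on $[0,T]$ with
\[
R_j=\Pi_j[a_j]\quad(j\neq i),\qquad N=\Pi_i[\lambda_i^a(\cdot-)^+].
\]
There are finitely many arrivals, so by \eqref{eq_growth} only finitely many points of $\Pi_i$ can be departures. Examining the arrivals and these points in chronological order constructs the solution. In particular, its trajectory on $[0,t]$ is a measurable function of $Z$, $\Pi_i$ and the arrivals up to time $t$, and this function does not depend on $a$.

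\begin{lemma}\label{lem_compare}
Let $a$ be as above, and let $b:[0,T]\to\R_+^K$ be deterministic and integrable. Set
\[
I(t)=\int_0^t|a(s)-b(s)|\diff s,\qquad S(t)=\sum_{j\neq i}\Pi_j[b_j]((0,t]),
\]
and
\begin{equation}\label{eq_W}
W=(Z\vee r)+c\big(2+S(T)+\E[S(T)]\big).
\end{equation}
Then, for $t\leq T$,
\begin{align}
\P\big((A_i^a,\lambda_i^a)\text{ and }(A_i^b,\lambda_i^b)\text{ differ somewhere on }[0,t]\big)&\leq\E[I(t)],\label{eq_prob}\\
\E\big|\lambda_i^a(t)^+-\lambda_i^b(t)^+\big|&\leq\E[W I(t)].\label{eq_mean}
\end{align}
\end{lemma}

\begin{proof}
Let $D(t)$ be the number of arrivals up to time $t$ that only one of the two nodes receives. These are the points of $\Pi_j$ between $a_j$ and $b_j$, for $j\neq i$, so $D$ has intensity at most $|a-b|$. If $D(t)=0$, the nodes agree on $[0,t]$. Since $\P(D(t)\geq1)\leq\E[D(t)]\leq\E[I(t)]$, this proves \eqref{eq_prob}.

Each node has at most $S(t)+D(t)$ arrivals, so \eqref{eq_growth} gives
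\begin{equation}\label{eq_pathwise}
\begin{split}
\big|\lambda_i^a(t)^+-\lambda_i^b(t)^+\big|&\leq\one_{\{D(t)\geq1\}}\big((Z\vee r)+cS(t)+cD(t)\big)\\
&\leq\big((Z\vee r)+c\big)D(t)+cS(t)D(t).
\end{split}
\end{equation}
By compensation, the first term has expectation at most $\E[((Z\vee r)+c)I(t)]$. For the second, the jumps of $S$ have size one, so the product rule gives
\[
S(t)D(t)\leq\int_0^t(S(s-)+1)D(\diff s)+\int_0^tD(s-)S(\diff s).
\]
Both integrands are predictable, and $S$ has a deterministic intensity. We compensate, and then use $S(s-)\leq S(T)$ and $\E[D(s-)]\leq\E[I(t)]$, to obtain
\[
\E[S(t)D(t)]\leq\E[(S(T)+1)I(t)]+\E[S(T)]\,\E[I(t)].
\]
Taking expectations in \eqref{eq_pathwise} now yields \eqref{eq_mean}.
\end{proof}

Applied to two deterministic rates, Lemma~\ref{lem_compare} constructs the limit process.

\begin{lemma}\label{lem_limit}
The cFIAP under the Poisson Hypothesis exists and is unique in law. Its nodes are independent, and its rates satisfy $|b(t)|\leq C$ on $[0,T]$.
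\end{lemma}

\begin{proof}
For given arrival rates $b$, intensities determine the law. The system can therefore be realized as $(A_i^b,\lambda_i^b)_{i\leq K}$, with independent initial states and separate independent clocks for different $i$. Its nodes are then independent, and \eqref{eq_consistency} reads $b=\Psi(b)$, where $\Psi(b)_i(t)=\E[\lambda_i^b(t)^+]$.

Let $z=\sum_i\E[Z_i\vee r]$. By \eqref{eq_growth}, $|\Psi(b)(t)|\leq z+cK\int_0^t|b(s)|\diff s$. Thus $\Psi$ preserves the set $\mathcal B$ of Borel functions $b:[0,T]\to\R_+^K$ with $|b(t)|\leq ze^{cKt}$, and by Gr\"onwall's lemma every integrable fixed point lies in $\mathcal B$. For $b,b'\in\mathcal B$ we have $\E[W]\leq C$, so \eqref{eq_mean} gives
\[
|\Psi(b')(t)-\Psi(b)(t)|\leq C\int_0^t|b'(s)-b(s)|\diff s.
\]
Hence $\Psi^k$ has Lipschitz constant at most $(CT)^k/k!$ for the uniform metric, under which $\mathcal B$ is complete. So $\Psi$ has exactly one fixed point. By uniqueness, the fixed points for different $T$ are consistent.
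\end{proof}

From now on, $b$ is this fixed point.

\subsection*{Decoupling the replicas: clocks attached to the receivers}

One departure causes simultaneous arrivals at several nodes, but never at two nodes of the same type. We can therefore give separate clocks to all the nodes of one chosen type.

\begin{lemma}\label{lem_clocks}
Fix $i$. The $M$-replica system can be realized with independent clocks $(\Pi_{m,j})_{m\leq M,\,j\leq K}$, independent of the initial states, in such a way that for every $m$, node $(m,i)$ is the node $(A_i^{a_m},\lambda_i^{a_m})$ built from $(Z_{m,i},\Pi_{m,1},\ldots,\Pi_{m,K})$.
\end{lemma}

\begin{proof}
Give the points of the clocks i.i.d.\ uniform marks, which are used for the random choices below. Let $\F_t$ be generated by the initial states and the marked points up to time $t$. With $a_{m,j}$ defined by \eqref{eq_a}, construct the system one event at a time by two rules.
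\begin{itemize}
\item A point $(s,u)$ of $\Pi_{m,i}$ with $u\leq\lambda_{m,i}(s-)^+$ causes a departure from $(m,i)$, with a uniform routing vector.
\item For $j\neq i$, a point $(s,u)$ of $\Pi_{m,j}$ with $u\leq a_{m,j}(s)$ causes a departure from $(n,j)$, where $n\neq m$ is drawn with probability proportional to $\lambda_{n,j}(s-)^+$. We set $v_i=m$ and draw the other $K-2$ routing indices independently and uniformly from $\{1,\ldots,M\}\setminus\{n\}$.
\end{itemize}
Departures of type $i$ have the intensities \eqref{eq_rates} by the first rule. For $j\neq i$, the event $(n,j,v)$ can only come from the clock $\Pi_{m,j}$ with $m=v_i$, and its intensity is
\[
a_{m,j}(s)\cdot\frac{\lambda_{n,j}(s-)^+}{(M-1)a_{m,j}(s)}\cdot\frac1{(M-1)^{K-2}}=\frac{\lambda_{n,j}(s-)^+}{(M-1)^{K-1}},
\]
both sides being read as $0$ if $a_{m,j}(s)=0$. This is again \eqref{eq_rates}. The system therefore has the required law, and by Lemma~\ref{lem_moment} it does not explode. By construction, node $(m,i)$ has arrivals $\Pi_{m,j}[a_{m,j}]$ and departures $\Pi_{m,i}[\lambda_{m,i}(\cdot-)^+]$.
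\end{proof}

In this realization, let $(\tilde A_{m,i},\tilde\lambda_{m,i})$ be the node $(A_i^b,\lambda_i^b)$ built from the same data $(Z_{m,i},\Pi_{m,1},\ldots,\Pi_{m,K})$, and let $W_m$ be the corresponding weight \eqref{eq_W}. These data are i.i.d.\ in $m$, and $b$ is deterministic and bounded. Consequently:
\begin{itemize}
\item the pairs $(\tilde A_{m,i},\tilde\lambda_{m,i})$, $m\leq M$, are independent copies of $(\tilde A_i,\tilde\lambda_i)$;
\item the $W_m$ are i.i.d., with $\|W_m\|_2\leq C$ and $\tilde\lambda_{m,i}(t)^+\leq W_m$ for $t\le T$.
\end{itemize}

\begin{lemma}\label{lem_lln}
For every $m\leq M$,
\[
\E\int_0^T|a_m(s)-b(s)|\diff s\leq\frac C{\sqrt M}.
\]
\end{lemma}

\begin{proof}
Set
\[
\bar\lambda_j(t)=\frac1M\sum_{n=1}^M\lambda_{n,j}(t)^+,\qquad\Delta(t)=|\bar\lambda(t)-b(t)|,\qquad
\rho_m(t)=\sum_{j=1}^K\frac{|\bar\lambda_j(t)-\lambda_{m,j}(t)^+|}{M-1}.
\]
Outside the finitely many jump times, $a_{m,j}=\bar\lambda_j+(\bar\lambda_j-\lambda_{m,j}^+)/(M-1)$, and hence
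\begin{equation}\label{eq_common}
|a_m(s)-b(s)|\leq\Delta(s)+\rho_m(s).
\end{equation}
By Lemmas~\ref{lem_moment} and~\ref{lem_limit}, $\|\Delta(s)\|_2\leq C$ and $\|\rho_m(s)\|_2\leq C/M$ on $[0,T]$. It is therefore enough to show that $\E[\Delta(t)]\leq C/\sqrt M$ for $t\leq T$.

Fix $i$, use the realization of Lemma~\ref{lem_clocks}, and put $\overline W=\frac1M\sum_mW_m$. The variables $\tilde\lambda_{m,i}(t)^+$ are i.i.d., with mean $b_i(t)$ and variance at most $C$. Using \eqref{eq_mean}, \eqref{eq_common} and $\E[W_m\rho_m(s)]\leq C/M$, we get
\begin{align*}
\E|\bar\lambda_i(t)-b_i(t)|
&\leq\E\Big|\frac1M\sum_m\tilde\lambda_{m,i}(t)^+-b_i(t)\Big|+\frac1M\sum_m\E\big|\lambda_{m,i}(t)^+-\tilde\lambda_{m,i}(t)^+\big|\\
&\leq\frac C{\sqrt M}+\int_0^t\E[\overline W\Delta(s)]\diff s.
\end{align*}
Since $\overline W$ is an average of i.i.d.\ variables, the Cauchy--Schwarz inequality gives
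\[
\E[\overline W\Delta(s)]\leq\E[W_1]\,\E[\Delta(s)]+\big\|\overline W-\E[W_1]\big\|_2\,\|\Delta(s)\|_2\leq C\,\E[\Delta(s)]+\frac C{\sqrt M}.
\]
Therefore
\[
\E|\bar\lambda_i(t)-b_i(t)|\leq\frac C{\sqrt M}+C\int_0^t\E[\Delta(s)]\diff s.
\]
The realization depended on $i$, but this inequality involves only the law of the $M$-replica system. We may thus sum it over $i$, which turns the left-hand side into $\E[\Delta(t)]$. Gr\"onwall's lemma gives $\E[\Delta(t)]\leq C/\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Existence, uniqueness and statement 1 follow from \eqref{eq_rates} and Lemmas~\ref{lem_moment} and~\ref{lem_limit}. Fix $i$ and use the realization of Lemma~\ref{lem_clocks}. By \eqref{eq_prob} and Lemma~\ref{lem_lln}, for each $m$ the trajectories $(A_{m,i},\lambda_{m,i})$ and $(\tilde A_{m,i},\tilde\lambda_{m,i})$ coincide on $[0,T]$ outside an event of probability at most $C/\sqrt M$. The latter trajectories are independent copies of $(\tilde A_i,\tilde\lambda_i)$. A union bound over $m\in\mathcal N$ and the inequality $d_{TV}(X,Y)\leq\P(X\neq Y)$ give \eqref{eq_path}.

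Statements 2 and 3 follow by taking $\mathcal N=\{m\}$ and evaluating at time $t$. Statement 4 follows because convergence in total variation implies weak convergence.
\end{proof}

\end{document}
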